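# How Far Does Data Customization Go? Shannon Entropy and the Limits of First-Degree Price Discrimination

Claude

*Autonomous unpublished manuscript*

> "The real justification of these definitions, however, will reside in their implications."
> — Claude E. Shannon (1948)

**Abstract.** When can a seller of customized data charge every buyer his whole value? Ai, Lyu, Wang, Yang and Xu (2024) define a broad class of valid data valuations. For one of them, entropy reduction, they give a zero-regret mechanism under a Gaussian prior. Their benchmark is the value of labels taken along the buyer's own context. We show that a valid valuation admits zero regret against this benchmark, for every finitely supported prior and every sample size, *if and only if it is a multiple of Shannon entropy*. The impossibility covers all adaptive and randomized mechanisms, uses two features and two buyer types, and assumes no symmetry or differentiability.

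We then quantify the loss for other valuations. For a smooth symmetric valuation at multiplicative distance $\chi$ from mutual information, the share of the benchmark that can be guaranteed is $\Theta(1/(1+\log\chi))$. For a nonzero valuation that is continuous in the numerical values of the target, such as squared loss, the share is zero.

Finally, even entropy fails against the true first best. In a sparse regression model with $n$ customized labels, the optimal regret is $(1/e+o(1))\cdot\frac12\log n$. To first order, this is the regret of selling a physical good.

## 1 Introduction

A data vendor can make a different product for each customer. If that product is worth more to its intended buyer than to anyone else, she can charge his full value without inviting imitation. Ai et al. (2024) turn this observation into a theorem for Bayesian linear regression. A buyer privately knows the context at which he wants to predict. The seller labels the context he reports and extracts the entire surplus. If she can only process existing records, she loses at most $\log\kappa$, where $\kappa$ is the condition number of her data. The authors conclude that data is fundamentally different from physical goods.

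Their theory of value is much more general than their theory of pricing. Any concave cost of uncertainty that vanishes under certainty gives a valid valuation, under any prior. The pricing theorems make two particular choices:

- **[valuation]** uncertainty is measured by entropy;
- **[prior]** the regression parameter is Gaussian.

Entropy is presented as one natural instance of the theory. We ask how far either choice can be relaxed, when the seller may use any mechanism.

### 1.1 Our Contributions

**Zero regret characterizes entropy.** Against the benchmark of Ai et al., their zero-regret theorem extends from the Gaussian prior to all priors. For no other valuation does it extend even to the finitely supported priors on $\mathbb R^2$ (Theorem 1). The symmetry and the chain rule of entropy, which are usually imposed as axioms, both follow from incentive constraints.

**A tight bound for other valuations.** We attach a condition number $\chi$ to the valuation, measuring its distance from mutual information. For smooth symmetric valuations, we determine the guaranteed share of the benchmark within a factor of three (Theorem 2). The share is zero for the Brier score. It is also zero for squared loss and for every nontrivial decision problem with a bounded utility in the noisy response (Theorem 3).

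**Sparse regression makes data a physical good.** Outside the standard Gaussian model, labeling the buyer's own context need not be the best way to serve him. Against the true first best, no nonzero valuation has zero regret for all priors (Corollary 1). For entropy and a spike-and-slab prior, we give a market where selling one uncustomized dataset at a random price is optimal to first order (Theorem 4). With existing records, the same prior forces regret $(1/e-o(1))\log\kappa$.

### 1.2 Related Works

**Selling data and information:** The closest work is Ai et al. (2024), whose valuations build on Frankel and Kamenica (2019). Optimal sales of information are studied by Babaioff et al. (2012) and Bergemann et al. (2018). For quadratic loss, Segura-Rodriguez (2021) and Li et al. (2025) give conditions on the environment under which full surplus can be extracted. They fix the loss, whereas we characterize it. Skënderaj (2025) identifies the payoffs that allow full extraction when the buyer's private type is a signal he already owns. His condition is that all mistakes in a given state are equally costly. With private contexts, the answer is different.

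**Characterizing entropy:** Our proof of Theorem 1 ends with the theorem of Faddeev (1956). Jiao et al. (2015) show that a data-processing axiom on the benefit of side information forces mutual information. Caplin et al. (2022) characterize Shannon costs of attention by invariance under compression. These papers assume an invariance or monotonicity property. We assume only that some mechanism earns the benchmark, and that mechanism may sell any data it likes. Theorem 2 uses Chentsov's (1982) device of refining a rational distribution into a uniform one.

**Pricing without a prior:** For one physical good, the regret constant $1/e$ is due to Bergemann and Schlag (2008), and the logarithmic competitive ratio appears in Eren and Maglaras (2010). Our Lemma 1 is an approximate version of these bounds. Randomly scaling a price list, as in Mechanism 1, follows Balcan et al. (2008) and Chawla et al. (2019). The difficulty of finding sparse coefficients with adaptive queries is known from Arias-Castro et al. (2013). We prove the estimate we need directly.

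## 2 Valuations, Mechanisms and Benchmarks

**Data production.** The parameter $\beta\in\mathbb R^d$ has a public prior. The buyer's private type is a unit vector $x$ in a public set $T$. His *target* is $\theta_x=\langle x,\beta\rangle$.

Under *perfect customization*, a data production process (DPP) queries $n$ unit vectors $z_1,\dots,z_n$, possibly adaptively and at random. Each query returns $\langle z_t,\beta\rangle$ plus independent $\mathcal N(0,1)$ noise. The buyer receives an arbitrary randomized function $D$ of the transcript. We identify a DPP with its output and write $g^n[x]$ for $n$ labels along $x$.

Under *limited customization*, which appears only in Theorem 4, the queries and their noise levels are fixed in advance. Logarithms are natural.

**Definition 1 (Valid cost of uncertainty).** A real function $H$ on the finitely supported laws on $\mathbb R$ is *valid* if:

1. it is concave and vanishes on point masses;
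2. for fixed locations $a_1,\dots,a_m$, the map $p\mapsto H(\sum_i p_i\delta_{a_i})$ is continuous on the closed simplex $\Delta_m$.

Write $H(\theta)$ and $H(\theta\mid D)$ for the costs of the prior and of the random posterior of $\theta$. The *value* of $D$ is
$$V(D;\theta)=H(\theta)-\mathbb E\,H(\theta\mid D).$$

The first condition is that of Ai et al. (2024, Proposition 3), and it implies $H\ge0$. The second is automatic when $H$ comes from a decision problem with finite expected losses. Indeed, $H$ is then an infimum of linear functions, hence upper semicontinuous. A finite concave function on a simplex is also lower semicontinuous (Rockafellar, 1970, Theorem 10.2).

**Example 1.** Squared loss gives the variance, and the Brier score gives $1-\sum_i p_i^2$. Logarithmic loss gives Shannon entropy, $\mathrm{Ent}(p)=-\sum_i p_i\log p_i$, whose value is the mutual information $I(\theta;D)$. We also use $I(\theta;D)$ for continuous priors, where it is the information gain of Ai et al.

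**Mechanisms.** A mechanism assigns to each report $x$ a DPP $D_x$ and an expected payment $t(x)$. Everything the buyer observes, including a realized price, is part of $D_x$. All mechanisms must be incentive compatible (IC) and individually rational (IR):
$$V(D_x;\theta_x)-t(x)\ \ge\ \max\{0,\ V(D_y;\theta_x)-t(y)\}\qquad(x,y\in T).$$
A *finite market* consists of a finitely supported prior, a finite set $T$ and a sample size $n$.

**Benchmarks.** The *direct benchmark* of Ai et al. and the *first best* are, respectively,
$$b(x)=V(g^n[x];\theta_x),\qquad v(x)=\sup_D V(D;\theta_x).$$
They coincide for entropy under the prior $\mathcal N(0,I_d)$, and $b\le v$ in general. In Sections 3 and 4, regret means $\sup_x(b(x)-t(x))_+$. Lower bounds against $b$ also hold against $v$.

**The yardstick of a physical good.** Let $B=\max_x b(x)>0$. The seller can draw a price with density $1/p$ on $[B/e,B]$ and offer any one dataset $g^n[y]$ at that price. Type $x$ buys whenever the price is below $b(x)$, so he pays at least $b(x)-B/e$ on average. Regret $B/e$ is therefore always attainable. For one physical good with values in $[0,B]$, it is optimal (Bergemann and Schlag, 2008).

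## 3 Zero Regret Singles Out Shannon Entropy

**Theorem 1.** *For a valid $H$, the following are equivalent.*

*(a) For every finitely supported prior and every $n$, selling $g^n[x]$ at price $b(x)$ is IC on the whole unit sphere.*

*(b) For every finitely supported prior on $\mathbb R^2$ and every $n$, some mechanism for the types $\{e_1,e_2\}$ has zero regret.*

*(c) $H=c\cdot\mathrm{Ent}$ for some $c\ge0$.*

Clearly (a) implies (b). To see that (c) implies (a), note that $g^n[y]$ depends on $\beta$ only through $\theta_y$. The data-processing inequality gives
$$I(\theta_x;g^n[y])\le I(\theta_y;g^n[y]).\tag{1}$$
So no report gives positive utility, and the truth gives zero. This argument uses neither finite support, nor linearity, nor Gaussian noise. It extends Theorem 3 of Ai et al. to any regression model with independent additive noise and finite benchmarks.

The substance is that (b) implies (c). The next example shows the obstacle that other valuations meet.

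**Example 2.** Let $Z$ be a fair bit and let $W$ be independent and uniform on $\{1,\dots,m\}$. Put $\beta=(Z,Z+\eta W)$, with $n$ large and $n\eta^2$ small. The seller can learn $Z$ and almost nothing about $W$.

Under the Brier score, every signal about $Z$ is worth exactly $m$ times as much to type $e_1$ as to type $e_2$. Customization cannot separate the two buyers. Under entropy they value every such signal equally, so there is no need to separate them.

For a general $H$ there are two further difficulties. The cost may depend discontinuously on the locations of the atoms, so limits such as $\eta\to0$ are not immediately available. It may also vanish on nondegenerate laws, which lets the seller satisfy a buyer while withholding information. In Appendix B, we first show that zero regret forces an equicontinuity estimate that is uniform in the locations. A connectedness argument then shows that every nondegenerate law is costly. Symmetry and the chain rule follow.

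## 4 How Much Can Other Valuations Extract?

**Definition 2 (Share and condition number).** Let $H$ be valid and nonzero. Its *share* $\alpha(H)$ is the supremum of the $\alpha\in[0,1]$ such that every finite market has a mechanism with $t(x)\ge\alpha\, b(x)$ for all $x$.

Let $c_H$ and $C_H$ be the infimum and supremum of $V(D;\theta)/I(\theta;D)$, over finitely supported $\theta$ and arbitrary signals $D$ with $I(\theta;D)>0$. The *condition number* of $H$ is $\chi=C_H/c_H\in[1,\infty]$.

We call $H$ *symmetric* if it depends only on the multiset of probabilities of the atoms. We call it *smooth* if it is twice continuously differentiable in the relative interior of each simplex.

**Theorem 2.** *Let $H$ be valid, nonzero, symmetric and smooth. Then*
$$\frac1{\big(1+\sqrt{\log\chi}\big)^2}\ \le\ \alpha(H)\ \le\ \frac1{1+\frac12\log\chi}.$$
*The left inequality needs neither symmetry nor smoothness. If $\chi>e^2$, then for every $\varepsilon>0$ there is a finite market with $B=\max_x b(x)>0$ in which every mechanism has regret at least $(1/e-\varepsilon)B$.*

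The two bounds are within a factor of three. By the last assertion, a smooth symmetric valuation that is a fixed distance from entropy is already as hard to price, in the worst case, as a physical good.

The left inequality comes from charging a random price per nat of information.

> **Mechanism 1: A Random Information Tariff** (for $1<\chi<\infty$)
>
> **Input:** the buyer's report $\hat x$.
>
> 1. Draw $\tau$ with density proportional to $1/\tau$ on $[c_He^{-\sqrt{\log\chi}},\,C_H]$.
> 2. For each $y\in T$, price $g^n[y]$ at $\tau\, I(\theta_y;g^n[y])$.
> 3. Sell the item that maximizes the utility of type $\hat x$, or sell nothing if all utilities are negative.

**Example 3.** The Brier score has $\chi=\infty$, because it is bounded and entropy is not. Its share is therefore zero. The mixture $\mathrm{Ent}+M\cdot\mathrm{Brier}$ has $\chi=1+M$ and share at most $1/(1+\log\chi)$ (Appendix C.2). For this family, Mechanism 1 is asymptotically optimal as $M\to\infty$.

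Many decision problems depend on the numerical value of the target and are not symmetric. Call $H$ *location-continuous* if $a\mapsto H(\sum_i p_i\delta_{a_i})$ is continuous on $\mathbb R^m$ for every $m$ and $p\in\Delta_m$.

**Theorem 3.** *Every nonzero, valid, location-continuous $H$ has $\alpha(H)=0$.*

This covers squared loss. It also covers each contextual decision problem of Ai et al. with a bounded utility $u$ and a nonzero cost. In that case Gaussian noise makes the expected utility of each action Lipschitz in the target, uniformly over actions.

## 5 Entropy against the First Best: Sparse Regression

Theorem 1 leaves entropy as the only candidate for extracting the true first best. It fails too.

**Corollary 1.** *For every nonzero valid $H$, some finite market has no mechanism with $t(x)\ge v(x)$ for all $x$.*

For entropy, the loss can be as large as for a physical good under a familiar prior. Take an intercept $\beta_0\sim\mathcal N(0,1)$ and independent sparse coefficients
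$$\beta_j\sim\Big(1-\frac1d\Big)\delta_0+\frac1d\,\mathcal N(0,1),\qquad j=1,\dots,d.$$
The types are the normalized binary contexts $x_k\propto e_0+e_1+\dots+e_k$, for $0\le k\le d$.

**Theorem 4.** *Let $n\ge3$ and $d\ge n^3$, and let value be mutual information. Consider either of two sellers:*

*(i) a seller with perfect customization and $n$ labels;*

*(ii) a seller with limited customization who holds $n$ unit-noise labels along $e_0$, and one label with noise standard deviation $\log n$ along each of $e_1,\dots,e_d$.*

*In both cases, with an absolute implied constant,*
$$\inf_{\text{mechanisms}}\ \max_k\ \big(v(x_k)-t(x_k)\big)=\frac{\log n}{2e}+O\big(\sqrt{\log n}\big).$$
*The leading term is attained by selling the $n$ labels along $e_0$ at a random posted price.*

In case (ii), the condition number of Ai et al. is $\kappa=\sqrt n\log n$. The optimal regret is thus $(1/e+o(1))\log\kappa$.

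The reason is as follows. With probability $(1-1/d)^k$, no sparse coefficient enters the target of type $x_k$, and he benefits from every digit of the intercept. Otherwise he benefits from only a bounded number of digits. The seller cannot tell which event has occurred. Up to a bounded error, all types therefore value all her products proportionally.

**Remark 1.** Theorem 4 also holds for a modified prior with independent coordinates, mean zero and identity covariance (Appendix D.3). These properties of the standard Gaussian prior do not suffice for first-degree price discrimination.

## 6 Conclusion and Discussion

The zero-regret theorem for customized data depends on the choice of entropy. With entropy, the direct benchmark can be earned under every prior for which it is finite. With any other valid valuation, it cannot be earned even under all finitely supported priors. Against the first best the prior matters as well, and sparsity can restore the losses of ordinary monopoly pricing.

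Several questions remain. What is the exact share in Theorem 2? What is the share of valuations covered by neither Theorem 2 nor Theorem 3? For these, Theorem 1 rules out zero regret but gives no rate. Finally, our characterization uses priors with atoms. Which valuations allow zero regret if only priors with smooth densities are admitted?

# Appendix

## A Omitted Details in Section 2

We use two tools throughout. The first applies when buyers value data as they would value one physical good.

Types $1,\dots,N$ form an *$\varepsilon$-ladder* with weights $0<w_1<\dots<w_N$ if every DPP $D$ satisfies
$$\frac{V(D;\theta_i)}{w_i}\ge\frac{V(D;\theta_{i-1})}{w_{i-1}}-\varepsilon\quad(i\ge2),\qquad \frac{V(D;\theta_N)}{w_N}\le1+\varepsilon.$$

**Lemma 1.** *Put $\Gamma=\sum_{i<N}(1-w_i/w_{i+1})$. On an $\varepsilon$-ladder, the payments of every mechanism satisfy*
$$\min_i\frac{t_i}{w_i}\le\frac{1+N\varepsilon}{1+\Gamma},\qquad \max_i\,(w_i-t_i)\ge w_1(\Gamma-N\varepsilon).$$

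*Proof.* Let $q_i=V(D_i;\theta_i)/w_i$. IR gives $t_1/w_1\le q_1$. IC gives $(t_i-t_{i-1})/w_i\le q_i-q_{i-1}+\varepsilon$ for $i\ge2$. Summing, with the convention $1/w_{N+1}=0$,
$$\sum_i\Big(\frac1{w_i}-\frac1{w_{i+1}}\Big)t_i\le1+N\varepsilon.$$
The coefficients are positive and sum to $1/w_1$. With $w_i$ in place of $t_i$, the left side equals $1+\Gamma$. Both claims follow. ∎

The second tool says that small changes in the parameter hardly change any value. For a finite-valued variable $S$ and a continuous function $F$ on its simplex, write $V_F(D)=F(S)-\mathbb EF(S\mid D)$.

**Lemma 2.** *Let $S,\beta,\tilde\beta$ be jointly distributed, with $\|\beta-\tilde\beta\|\le\eta$. Let $D$ and $\tilde D$ be the outputs of the same $n$-query DPP run on $\beta$ and on $\tilde\beta$. Then $|V_F(D)-V_F(\tilde D)|\to0$ as $n\eta^2\to0$, at a rate depending only on $F$.*

*Proof.* Given $(S,\beta,\tilde\beta)$, the chain rule bounds the KL divergence between the transcripts by $n\eta^2/2$. By Pinsker's inequality, the laws of $(S,D)$ and $(S,\tilde D)$ are within $L^1$ distance $\sqrt n\,\eta$.

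Extend $F$ homogeneously, with degree one, to nonnegative vectors. If $p(s,y)$ is the joint density of $(S,D)$ with respect to a dominating measure $\lambda$ in $y$, then
$$\mathbb EF(S\mid D)=\int F(p(\cdot,y))\,d\lambda(y).$$
If $F$ is Lipschitz, so is its extension, and the claim follows. In general, approximate $F$ uniformly by Lipschitz functions. ∎

A *signal of $Z$* means a randomized function of $Z$ whose randomness is independent of all other variables. We will often use the following fact: a nonnegative concave function on a simplex is either identically zero or positive throughout the relative interior.

## B Omitted Proof in Section 3

Assume statement (b) of Theorem 1.

### B.1 Zero regret in a limit of markets

Let $S_1,S_2$ be jointly distributed and finite-valued. For $i\in\{1,2\}$ and $j\ge1$, let $a_{ij}$ assign real locations to the values of $S_i$, not necessarily injectively. Suppose that as $j\to\infty$,
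$$a_{ij}\to a_i,\qquad F_{ij}(p):=H\Big(\sum_s p_s\delta_{a_{ij}(s)}\Big)\to F_i(p)\ \text{ uniformly in }p.$$
Put $Z_i=a_i(S_i)$, $Z=(Z_1,Z_2)$ and $V_i=V_{F_i}$.

**Lemma 3.** *If $V_i(Z_i)=V_i(Z)$ for $i=1,2$, then some signal $D$ of $Z$ satisfies $V_1(D)=V_1(Z)$ and $V_2(D)\le V_1(Z)$.*

*Proof.* In market $j$, let $\beta=(a_{1j}(S_1),a_{2j}(S_2))$. Choose $n_j\to\infty$ so slowly that $n_j\max\|\beta-Z\|^2\to0$. By Lemma 2 and uniform convergence, each DPP can be replaced by a signal of $Z$, evaluated by $V_1$ and $V_2$, with a uniform $o(1)$ error in both values.

The DPP $g^{n_j}[e_i]$ is replaced by $n_j$ noisy copies of $Z_i$. These identify $Z_i$ in the limit, so $b(e_i)\to V_i(Z_i)=V_i(Z)$. By concavity, no signal of $Z$ is worth more than $V_i(Z)$.

Take a zero-regret mechanism in each market. By IR, type $e_i$ pays $V_i(Z)+o(1)$ and has utility $o(1)$. Let $\tilde D_j$ replace the product of type $e_1$. Then $V_1(\tilde D_j)\to V_1(Z)$. IC for type $e_2$ gives $V_2(\tilde D_j)\le V_1(Z)+o(1)$.

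A signal of $Z$ is described by a distribution of posteriors whose mean is the prior. These distributions form a weakly compact set, on which both values are continuous. Take a limit point. ∎

We use two special cases.

**(F) Fixed locations.** For any finitely supported pair $(\theta_1,\theta_2)$, some signal $D$ satisfies
$$H(\theta_1\mid D)=0\ \text{ a.s.},\qquad H(\theta_2)\le H(\theta_1)+\mathbb EH(\theta_2\mid D).$$
This is Lemma 3 with constant sequences, where $V_i(Z_i)=V_i(Z)=H(\theta_i)$.

**(C) Common information.** Suppose $Z_1$ and $Z_2$ determine each other, so that Lemma 3 applies. Let $\nu_{iz}$ be the law of $S_i$ given $Z=z$, and define
$$G_i(\pi)=F_i\Big(\sum_z\pi_z\nu_{iz}\Big)-\sum_z\pi_zF_i(\nu_{iz}).$$
Let $\pi$ be the law of $Z$, with full support. *If $G_1(\pi)>0$ and $G_2$ vanishes on the boundary of the simplex, then $G_2(\pi)\le G_1(\pi)$.*

Indeed, $G_i$ is nonnegative and concave, and $V_i(D)=G_i(\pi)-\mathbb EG_i(\pi_D)$, where $\pi_D$ is the posterior of $Z$. The signal in Lemma 3 has $G_1(\pi_D)=0$ almost surely. Hence $\pi_D$ lies on the boundary, and $G_2(\pi)=V_2(D)\le G_1(\pi)$.

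When $Z$ is binary, the boundary condition is automatic. In that case $G_1(\pi)=G_2(\pi)$ whenever both are positive.

### B.2 Proof of Theorem 1, (b) ⇒ (c)

We may assume $H\not\equiv0$. Let $k\ge2$ be the least number of atoms of a law with positive cost. Call a set of $k$ locations *active* if it carries such a law.

**Step 1: all active sets induce the same function.** Assign to the values of one $k$-valued variable two active sets of locations, in any order. Both induced functions on $\Delta_k$ are positive in the interior. Both vanish on the boundary, by minimality of $k$. Applying (C) in both directions shows that they are equal. Call this function $f$.

**Step 2: equicontinuity, uniformly in the locations.** Extend $H$ and $f$ homogeneously to finite nonnegative measures. The extension of $H$ is superadditive and monotone. Put
$$\omega(r)=\sup\{f(u):u\ge0,\ \|u\|_1\le1,\ u_1\le r\}.$$
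Then $\omega(r)\to0$ as $r\to0$.

Suppose $\mu(\{a\})=0$, and $\mu+r\delta_a$ has mass at most one and at most $m$ atoms. We claim that
$$H(\mu+r\delta_a)\le H(\mu)+(2k)^m\omega(r).\tag{2}$$
We use induction on $m$. The claim is trivial if $r=0$ or there are fewer than $k$ atoms. Otherwise, partition the atoms into $k$ nonempty classes, the first being $\{a\}$. Let $\theta_2$ have law proportional to $\mu+r\delta_a$. Let $\theta_1$ record its class, using active locations.

The signal given by (F) almost surely rules out some class. Replace it by the index of the first class it rules out. This coarsening can only increase $\mathbb EH(\theta_2\mid D)$. Multiplying the inequality in (F) by the total mass gives
$$H(\mu+r\delta_a)\le\omega(r)+\sum_{s=1}^kH(\mu_s+r_s\delta_a),$$
where $\sum_s\mu_s=\mu$, $\sum_sr_s=r$, and each measure on the right has at most $m-1$ atoms. By induction and superadditivity, the right side is at most $H(\mu)+(1+k(2k)^{m-1})\omega(r)$. This proves (2).

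Put $K=m(2k)^m$. Adding atoms one at a time shows that $H\le K\omega(1)$ on measures of mass at most one with at most $m$ atoms.

Now let $p,p'$ be laws on the same $m$ locations, with $\|p-p'\|_\infty\le r^2<1$. Delete from $p$ all atoms of mass below $r$, obtaining $\bar p$. Then $p'\ge(1-r)\bar p$, so
$$H(p')\ge(1-r)H(\bar p)\ge H(p)-K\omega(r)-rK\omega(1).$$
Thus the functions $p\mapsto H(\sum_ip_i\delta_{a_i})$, for $a\in\mathbb R^m$, are uniformly bounded and equicontinuous. Repeated locations cause no difficulty, since merging atoms contracts $\ell_1$ distance.

**Step 3: every set of $k$ locations is active.** Strictly increasing $k$-tuples form a connected space. If some tuple were inactive, there would be active tuples $a_j$ and inactive tuples $a'_j$ converging to the same strictly increasing tuple.

Let $J$ have the uniform law $u$ on $\{1,\dots,k\}$, and let $W$ be an independent Bernoulli$(r)$ variable. Define two targets:

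- $S_1=(J,W)$, located at $a_j(J)$ when $W=0$ and at $a'_j(J)$ when $W=1$;
- $S_2=J$, located at $a_j(J)$.

By Step 1, $F_{2j}=f$. By Step 2 and the Arzelà–Ascoli theorem, $F_{1j}$ converges uniformly on $\Delta_{2k}$ along a subsequence, which does not depend on $r$. In the limit, both targets are the same injective function of $J$. So we are in case (C), with $G_2=f$.

The number $G_1(u)$ is continuous in $r$. It equals $f(u)>0$ at $r=0$ and equals $0$ at $r=1$. Choosing $r$ with $0<G_1(u)<f(u)$ contradicts (C).

**Step 4: $k=2$.** Suppose $k\ge3$, and let $J$ be a fair bit. Set $S_i=1$ if $J=0$. If $J=1$, draw $S_i$ from a full-support law $\nu_i$ on $\{2,\dots,k\}$. Locate the value $1$ at $0$, and each value $s\ge2$ at $1+s/j$.

By Steps 1 and 3, $F_{ij}=f$. Both targets converge to $J$, and
$$G_i(\tfrac12,\tfrac12)=f(\tfrac12,\tfrac12\nu_i)>0.$$
By the binary case of (C), $f(\frac12,\frac12\nu)$ is a positive constant over full-support $\nu$. But it tends to zero as $\nu$ approaches the boundary. This is a contradiction.

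**Step 5: symmetry.** Every pair of locations is now active. By monotonicity, $H$ is positive on every nondegenerate law. Let $\theta_2$ be a bijective image of $\theta_1$. The signal in (F) must reveal $\theta_1$, and hence $\theta_2$. Thus $H(\theta_2)\le H(\theta_1)$, and exchanging the roles gives equality.

**Step 6: the chain rule.** Fix $0<r<1$, and let $\nu_0,\nu_1$ be laws on two fixed disjoint finite sets. Let $J$ be Bernoulli$(r)$, draw $S_1$ from $\nu_J$, and put $S_2=J$. Choose injective locations for which both targets converge to $J$. By Step 5, the functions $F_{ij}$ do not depend on $j$. The binary case of (C) gives
$$H\big((1-r)\nu_0+r\nu_1\big)-(1-r)H(\nu_0)-rH(\nu_1)\ \in\ \{0,\ f(1-r,r)\}.$$
The left side is continuous in $(\nu_0,\nu_1)$, which ranges over a connected set. It equals $f(1-r,r)>0$ when both laws are point masses. So it always equals $f(1-r,r)$.

We have shown that
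$$H(S)=H(J)+\mathbb EH(S\mid J)\tag{3}$$
whenever $J$ is a binary function of $S$. For a general function $J$, split off one value of $J$, apply the binary identity to both $S$ and $J$, and use induction on the number of values. This gives (3) for every function $J$ of $S$.

Faddeev's theorem states that a symmetric function of finite probability vectors, continuous on each simplex and satisfying (3), is a constant multiple of Shannon entropy. The constant is nonnegative because $H\ge0$. ∎

## C Omitted Proof in Section 4

### C.1 Proof of Theorem 2: the mechanism

The case $\chi=1$ follows from (1), and the case $\chi=\infty$ is trivial. Otherwise rescale so that $c_H=1$ and $C_H=\chi$. Put $s=\sqrt{\log\chi}$ and $I_y=I(\theta_y;g^n[y])$.

Mechanism 1 is IC and IR for each $\tau$, and hence on average. The utility of type $x$ at rate $\tau$ is
$$U(\tau)=\max\Big\{0,\ \max_{y\in T}\big(V(g^n[y];\theta_x)-\tau I_y\big)\Big\}.$$
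This function is piecewise linear, and he pays $-\tau U'(\tau)$ for almost every $\tau$.

By (1), $V(g^n[y];\theta_x)\le\chi I_y$, so $U(\chi)=0$. Since $I_x\le b(x)$, we have $U(e^{-s})\ge(1-e^{-s})b(x)$. The density of $\tau$ is $1/(\tau(s+s^2))$. Therefore
$$t(x)=\frac{U(e^{-s})-U(\chi)}{s+s^2}\ge\frac{1-e^{-s}}{s(1+s)}\,b(x)\ge\frac{b(x)}{(1+s)^2}.\qquad∎$$

### C.2 Proof of Theorem 2: the impossibility

For an interior law $p$ and a vector $h$ with $\mathbb E_ph=0$, put
$$Q_p(h)=-\frac{d^2}{ds^2}H\big(p(1+sh)\big)\Big|_{s=0},$$
where products of vectors are coordinatewise. For Shannon entropy, $Q_p(h)=\mathbb E_ph^2$.

Let $Z$ have a full-support law $\pi$ on a finite set, and let $\mathbb E_\pi h=0$. A *refinement* $\nu=(\nu_z)$ is a family of laws on disjoint finite sets $A_z$. Define
$$H_\nu(\pi)=H\Big(\sum_z\pi_z\nu_z\Big),\qquad w(\nu)=-\frac{d^2}{ds^2}H_\nu\big(\pi(1+sh)\big)\Big|_{s=0}.$$
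Let $\Lambda\ge1$ be the least constant such that $w(\nu)\le\Lambda w(\nu')$ for all $\pi$, $h$, $(A_z)$ and all full-support refinements $\nu,\nu'$ on these sets. Put $\Lambda=\infty$ if there is no such constant.

**Lemma 4.** $\chi\le\Lambda^2$.

*Proof.* Assume $\Lambda<\infty$. Then $\Lambda H_{\nu'}-H_\nu$ is concave for all full-support refinements. By continuity of $H$, it is concave for all refinements.

Let $\pi$ be rational with common denominator $m$, and take $|A_z|=m\pi_z$. Compare the refinement by point masses with the refinement by uniform laws. The first leaves $H$ unchanged. The second maps $\pi$ to the uniform law on $m$ points. At that law, permutation invariance forces $Q(h)=\gamma_m\mathbb Eh^2$ for a number $\gamma_m\ge0$. Hence, for $h\ne0$,
$$\gamma_m/\Lambda\ \le\ Q_\pi(h)/\mathbb E_\pi h^2\ \le\ \Lambda\gamma_m.$$
Any two rational laws have a common denominator, so any two of these ratios are within a factor $\Lambda^2$. Smoothness extends this to all interior laws.

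The ratios are not all zero, since otherwise $H$ would be affine and hence zero. Their infimum $c$ and supremum $C$ thus satisfy $0<C\le\Lambda^2c$. Both $H-c\,\mathrm{Ent}$ and $C\,\mathrm{Ent}-H$ are concave. Jensen's inequality gives $cI\le V\le CI$. ∎

**Lemma 5.** *Let $1<R<\Lambda$, $N\ge2$ and $\varepsilon>0$. There is a finite market whose $N$ types form an $\varepsilon$-ladder, with weights in geometric progression, $w_N/w_1=R$, and $|b(x_i)/w_i-1|\le\varepsilon$ for all $i$.*

*Proof.* Choose $\pi,h,\nu,\nu'$ with $w(\nu)>Rw(\nu')$. The function $w$ is continuous on the segment between $\nu$ and $\nu'$. So there are full-support refinements $\nu^1,\dots,\nu^N$ whose values $w(\nu^i)$ form a positive geometric progression with total ratio $R$. Given $Z$, draw $S_i$ from $\nu^i_Z$, and code its values by distinct real numbers.

*A weak signal has one quality.* Let $Y=\delta h(Z)+\mathcal N(0,1)$. The posterior $\pi_Y(z)$ is proportional to $\pi_z\exp(\delta h_zY-\delta^2h_z^2/2)$. The softmax map has bounded first and second derivatives. So as $\delta\to0$,
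$$\|\pi_Y-\pi-\delta Y\pi h\|_{L^2}=O(\delta^2),\qquad\|\pi_Y-\pi\|_{L^4}=O(\delta).$$
For any signal $D$ of $Y$, we have $\pi_D=\mathbb E[\pi_Y\mid D]$. The same bounds therefore hold for $\pi_D$, with $\mathbb E[Y\mid D]$ in place of $Y$, uniformly in $D$.

For every $\zeta>0$, the second-order Taylor remainder of $H_{\nu^i}$ at $\pi$, for an increment $u$, is at most $\zeta\|u\|^2+C_\zeta\|u\|^4$ in absolute value. The linear term has mean zero. Hence, uniformly in $D$,
$$V(D;S_i)=\frac{\delta^2}2\big(w(\nu^i)\,q(D)+o(1)\big),\qquad q(D)=\frac{\mathbb E\big[\mathbb E[Y\mid D]^2\big]}{\mathbb EY^2}\in[0,1].\tag{4}$$
Note that $q(Y)=1$.

*The market.* Take $n=1$ and
$$\beta=(\delta h(Z),\eta S_1,\dots,\eta S_N),\qquad x_i=\frac{e_0+\eta e_i}{\sqrt{1+\eta^2}}.$$
For small $\eta>0$, the target of $x_i$ is an injective function of $S_i$. By symmetry, its value function is $V(\cdot\,;S_i)$.

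Apply Lemma 2 with $\tilde\beta=(\delta h(Z),0,\dots,0)$. A query $z$ on $\tilde\beta$ can be simulated by $z_0Y+\mathcal N(0,1-z_0^2)$. So as $\eta\to0$, the values of every DPP are uniformly close to those of a signal of $Y$. Moreover, $b(x_i)\to V(Y;S_i)$.

Choose $\delta$ small and then $\eta$ small. By (4), the weights $w_i=\delta^2w(\nu^i)/2$ have the required properties. ∎

For this ladder, $\Gamma=(N-1)(1-R^{-1/(N-1)})$, which tends to $\log R$ as $N\to\infty$. Apply Lemma 1, and let $\varepsilon\to0$, then $N\to\infty$, then $R\to\Lambda$. With Lemma 4, this gives
$$\alpha(H)\le\frac1{1+\log\Lambda}\le\frac1{1+\frac12\log\chi}.$$
For $\Lambda=1$ the bound is trivial.

If $\chi>e^2$, then $\Lambda>e$ and we may take $R=e$. The second bound of Lemma 1 gives regret at least $(1-o(1))w_1=(1/e-o(1))B$. ∎

**Details of Example 3.** For $H=\mathrm{Ent}+M\cdot\mathrm{Brier}$, we have $Q_p(h)=\mathbb E_ph^2+2M\|ph\|_2^2$. Since $ph$ sums to zero,
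$$2\|ph\|_2^2\le\|ph\|_1^2\le\mathbb E_ph^2.$$
So $\chi\le1+M$. For a fair bit and $h=\pm1$,
$$w(\nu)=1+\tfrac M2\big(\|\nu_0\|_2^2+\|\nu_1\|_2^2\big),$$
which comes arbitrarily close to both $1$ and $1+M$. Since $\Lambda\le\chi$ always holds, $\Lambda=\chi=1+M$.

### C.3 Proof of Theorem 3

Let $k$ be the least number of atoms of a law with positive cost. Let $u$ be the uniform law on $\{1,\dots,k\}$. Take $k$ locations carrying a law of positive cost, and scale them continuously to zero. By location-continuity, there are location vectors $a_j$ whose induced functions $F_j$ on $\Delta_k$ satisfy $0<F_j(u)\to0$.

Put $G_j=F_j/F_j(u)$. Each $G_j$ is continuous and concave, and vanishes on the boundary. It is at most $k$, because $u\ge p/k$ for all $p\in\Delta_k$.

We use two facts about concave functions on the relative interior of a simplex (Rockafellar, 1970, Theorems 10.9 and 10.3). A bounded sequence of them has a subsequence converging uniformly on compact subsets. A bounded one extends continuously to the closed simplex. Pass to such a subsequence, and let $G$ be the continuous extension of its limit.

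Fix $\varepsilon>0$. Concavity gives
$$G_j(p)\le G_j\big((1-\eta)p+\eta u\big)/(1-\eta).$$
Taking $\eta$ small shows that $G_j\le G+\varepsilon/2$ everywhere, for all large $j$. For such a $j$, the set $\{G_j\ge\varepsilon\}$ is a compact subset of the interior. Consequently $G_j\le G_l+\varepsilon$ everywhere, for all sufficiently large $l$.

Choose $N$ indices successively in this way, and number them in reverse order. Writing $w_i=F_i(u)$, we can arrange that
$$w_i\ge2w_{i-1},\qquad G_i\le G_{i-1}+\varepsilon\qquad(2\le i\le N).$$

Let $Z\sim u$, $\beta=(a_1(Z),\dots,a_N(Z))$ and $T=\{e_1,\dots,e_N\}$. Take $n$ so large that $b(e_i)\ge w_i/2$ for all $i$. Every DPP satisfies
$$V(D;\theta_i)/w_i=1-\mathbb EG_i(\pi_D).$$
So the types form an $\varepsilon$-ladder, with $1+\Gamma\ge N/2$. Lemma 1 gives $\alpha(H)\le4(1+N\varepsilon)/N$. Let $\varepsilon\to0$ and $N\to\infty$. ∎

## D Omitted Proof in Section 5

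### D.1 Proof of Corollary 1

Since $b\le v$, Theorem 1 reduces the claim to $H=\mathrm{Ent}$. Let $Z$ be a fair bit. According to an independent fair coin, let $S$ equal $Z$ or the erasure symbol $2$. Every signal $D$ of $Z$ has $I(S;D)=\frac12I(Z;D)$.

Take $\beta=(Z,\eta S)$, with $n\to\infty$ and $n\eta^2\to0$. By Lemma 2, the types $e_2,e_1$ form an $o(1)$-ladder with weights $\frac12\log2$ and $\log2$. Labels along $e_1$ show that their first-best values tend to these weights. By Lemma 1, some type pays at least $\frac14\log2-o(1)$ less than his first best. ∎

### D.2 Proof of Theorem 4

Write $\beta'=(\beta_1,\dots,\beta_d)$, $L=\frac12\log(1+n)$ and $r_k=(1-1/d)^k$. Mutual information is invariant under scaling, so we take the targets to be $\theta_k=\beta_0+\beta_1+\dots+\beta_k$.

**Lemma 6.** *For either seller, every DPP satisfies $\eta:=I(\beta';D\mid\beta_0)=O(1/\log^2n)$.*

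*Proof.* In case (ii), each sparse coefficient has variance $1/d$. The Gaussian channel bound gives $\eta\le1/(2\log^2n)$.

In case (i), fix $\beta_0$ and let $P_a$ be the law of the transcript when $\beta'=a$. Put
$$\phi=\sum_{t=1}^n\langle z_t,(0,a)\rangle^2\le n\|a\|^2.$$
By the chain rule, $\mathrm{KL}(P_a\|P_0)=\frac12\mathbb E_a\phi$ and $\mathrm{KL}(P_0\|P_a)=\frac12\mathbb E_0\phi$. The densities satisfy
$$p_a\le2p_0+2(\sqrt{p_a}-\sqrt{p_0})^2,\qquad\int(\sqrt{p_a}-\sqrt{p_0})^2\le\mathrm{KL}(P_0\|P_a).$$
It follows that $\mathbb E_a\phi\le(2+n\|a\|^2)\,\mathbb E_0\phi$.

Under $P_0$ the queries do not depend on $a$. For a fixed unit vector $z$, the prior gives
$$\mathbb E\langle z,(0,\beta')\rangle^2\le\frac1d,\qquad\mathbb E\big[\|\beta'\|^2\langle z,(0,\beta')\rangle^2\big]\le\frac4d.$$
Thus $\eta\le\mathbb E\,\mathrm{KL}(P_{\beta'}\|P_0)\le n(1+2n)/d\le3/n$. ∎

**Lemma 7.** *For either seller, every DPP satisfies $I(\beta_0;D)\le L$. Moreover, uniformly in $k$ and $D$,*
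$$I(\theta_k;D)=r_k\,I(\beta_0;D)+O(1).$$

*Proof.* As an experiment about $\beta_0$, any DPP can be simulated from $n$ unit-noise observations of $\beta_0$. The simulator draws its own $\beta'$. For each query that involves the intercept, it scales one observation and adds noise. Hence $I(\beta_0;D)\le L$.

Let $\imath=\log\big(p(\beta_0\mid D)/p(\beta_0)\big)$ be the information density. For the $n$ direct observations, the expectation of its exponential is $1+n$. Data processing for the chi-square divergence therefore gives $\mathbb Ee^{\imath}\le1+n$. Also $\mathbb Ee^{-\imath}\le1$. By Markov's inequality, $\mathbb P(|\imath|>\log(n+2)+s)\le e^{-s}$, so $\|\imath\|_{L^2}=O(\log n)$.

Let $K$ count the nonzero coefficients among $\beta_1,\dots,\beta_k$, and let $J=\mathbf 1\{K=0\}$. Then $J$ has mean $r_k$ and is independent of $\beta_0$. So $I(J;\beta_0,D)\le\eta$. The Cauchy–Schwarz and Pinsker inequalities, with Lemma 6, give
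$$\big|\mathbb E[J\imath]-r_k\mathbb E\imath\big|\le\big\|\mathbb E[J\mid\beta_0,D]-r_k\big\|_{L^2}\,\|\imath\|_{L^2}\le\sqrt{\eta/2}\;\|\imath\|_{L^2}=O(1).$$
Next,
$$r_kI(\beta_0;D\mid J=1)-\mathbb E[J\imath]=\mathbb E\Big[J\,\mathrm{KL}\big(P_{\beta_0\mid D,J}\,\|\,P_{\beta_0\mid D}\big)\Big].$$
This lies between $0$ and $I(\beta_0;J\mid D)\le\log2$. Hence
$$r_kI(\beta_0;D\mid J=1)=r_kI(\beta_0;D)+O(1).\tag{5}$$

On $\{J=1\}$ we have $\theta_k=\beta_0$, so
$$I(\theta_k;D)\ge I(\theta_k;D\mid J)-\log2\ge r_kI(\beta_0;D\mid J=1)-\log2.$$

For the reverse bound, take $j\ge1$. The chain rule gives
$$I(\theta_k;D\mid K=j)\le I(\theta_k;\beta_0\mid K=j)+I(\beta';D\mid\beta_0,K=j).$$
The first term on the right is $\frac12\log(1+1/j)\le\frac12\log2$. Both $I(K;D)$ and $I(\beta';D\mid\beta_0,K)$ are at most $\eta$. Therefore
$$I(\theta_k;D)\le I(K;D)+I(\theta_k;D\mid K)\le r_kI(\beta_0;D\mid J=1)+\tfrac12\log2+2\eta.$$
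Combine the two bounds with (5). ∎

By Lemma 7, $v(x_k)=r_kL+O(1)$. The $n$ labels along $e_0$ attain this up to $O(1)$ for every $k$. Selling them at the random price of Section 2 loses at most $L/e+O(1)$ on each type.

For the lower bound, let $N=\lceil\sqrt L\,\rceil+1$ and
$$k_i=\Big\lfloor\frac{d(N-i)}{N-1}\Big\rfloor,\qquad w_i=r_{k_i}L\qquad(1\le i\le N).$$
By Lemma 7, these types form an $O(1/L)$-ladder. Its lowest weight is $w_1=(1-1/d)^dL=L/e-O(1)$.

Each $\log(w_{i+1}/w_i)$ is $O(1/N)$, and their sum is $-d\log(1-1/d)\ge1$. Since $1-e^{-s}\ge s-s^2/2$, we get $\Gamma\ge1-O(1/N)$. Lemma 1 now gives, for every mechanism,
$$\max_k\big(v(x_k)-t(x_k)\big)\ge w_1\big(1-O(1/N)-O(N/L)\big)-O(1)=\frac Le-O(\sqrt L).\qquad∎$$

### D.3 Proof of Remark 1

Fix $n$ and $d$. Independently, with probability $\rho$, replace each sparse coefficient by a random sign times $M$. Choose $\rho\le M^{-2}$ so that $(1-\rho)/d+\rho M^2=1$. The coordinates are then independent, with mean zero and variance one.

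Let $A$ indicate that some replacement occurred, so that $\mathbb P(A=1)\le d/M^2$. For every DPP,
$$|I(\theta_k;D)-I(\theta_k;D\mid A)|\le\mathrm{Ent}(A).$$
Given $A=0$, the prior is the original one. Given $A=1$, the at most $n+d$ labels carry at most $\frac{n+d}2\log\big(2+d(M^2+1)\big)$ nats.

As $M\to\infty$, every value therefore converges to its original value, uniformly over DPPs and types. For large $M$, both the ladder and the posted-price bound of Appendix D.2 remain valid. ∎
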